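\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\mathrm{wt}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{On the Product Rule for Approximately Independent Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Keywords:} Classification; Product Rule; Robustness; Curse of Dimensionality.

\begin{abstract}
We determine how many feature vectors must be examined together when $N$ of them are
independent given the class only up to an error $\varepsilon$ in total variation.
Up to absolute constants, we prove that
(1)~for every pair of product distributions, the marginals of order $s$ separate the pair
under contamination exactly when the best $s^2$ features do, and $s^2$ becomes
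$m=s\min\{s,L\}$ if the marginals are known to accuracy $\varepsilon e^{-L}$;
(2)~a learner that reads $s<N$ feature vectors from each of $n$ examples, with $n$ above a
polynomial threshold, has minimax excess error $\min\{1,\varepsilon(1+N/m)\}$, where
$m=s\min\{s,\log n\}$;
(3)~for Gaussian classes the error is $\min\{1,\varepsilon\sqrt{1+N/m}\}$.
Both rates are attained by the product rule with suitably trained confidences.
\end{abstract}

%----------------------------------------------------------------------
\section{Introduction}
%----------------------------------------------------------------------

When an object is described by several feature vectors, or \emph{views}, one may concatenate
them and train a single classifier, or train one classifier per view and combine the outputs.
If the views are independent given the class, the \emph{product rule} makes the second option
optimal \cite{Kittler}. Cicconet \cite{Cicconet} showed that it coincides with concatenation
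for Gaussian classes with uncorrelated views. He proposed it as a way around the curse of
dimensionality whenever the data are well approximated by such a model.

Approximate and exact models can behave very differently. If a distribution is within
$\varepsilon$ of a Gaussian or of a binary product, it can be learned from concatenated
vectors with an error that does not grow with the dimension \cite{DKKLMS,ADKL}.
Estimating a Gaussian mean one coordinate at a time can instead cost $\varepsilon\sqrt N$
\cite{DKKLMS,LRV}. Between these extremes lie the classifiers built from statistics of pairs
or small groups of views \cite{FGG,Webb}, and the learners that read only a few attributes
of each example \cite{BD}. We ask how large the groups must be for the benefit of
concatenation to be recovered.

The closest theoretical results concern particular Boolean functions. Linial and Nisan
\cite{LN} found that intersections of $s\le\sqrt N$ events determine the probability of a
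union of $N$ events up to a factor of order $N/s^2$; see also \cite{NS}. The duality between
equal marginals and polynomial approximation is developed in \cite{BIVW}, and approximately
equal marginals are treated in \cite{BW,HV} for OR and other specific classes of functions.
Quadratic gains also occur in quantum algorithms for telling two distributions apart
\cite{Belovs} and for estimating a mean \cite{KO}. For arbitrary product distributions, the
power of \emph{unrestricted} tests was recently characterized up to constants by Avital
\emph{et al} \cite{AKVZ}.

Here we answer the question up to absolute constants. We prove that
\begin{enumerate}
\item[(1)] two product distributions have $\varepsilon$-perturbations whose marginals of order
$s$ agree to within $\varepsilon e^{-L}$ if and only if they are $O(\varepsilon)$-close on
every set of $s\min\{s,L\}$ views (Fact~\ref{f:main});
\item[(2)] with $n$ examples and $s$ views read per example, the minimax excess error under
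approximate independence is $\min\{1,\varepsilon(1+N/m)\}$, where $m=s\min\{s,\log 4n\}$ and
$n$ is above a polynomial threshold (Fact~\ref{f:minimax});
\item[(3)] under approximate normality it is $\min\{1,\varepsilon\sqrt{1+N/m}\}$
(Fact~\ref{f:minimax}).
\end{enumerate}

Statement (1) is the main result. It holds for each pair separately, on arbitrary spaces, and
the factors need not be identical. It carries the square-root phenomenon of \cite{LN,NS,BW}
to all product distributions, and it extends the characterization in \cite{AKVZ} to bounded
tests of every degree (Fact~\ref{f:poly}).

%----------------------------------------------------------------------
\section{Theoretical Facts}
%----------------------------------------------------------------------

The letters $c,C$ denote positive absolute constants, which may change from line to line, and
$a\asymp b$ means $cb\le a\le Cb$. We write $Pf=\int f\,dP$, $\|\sigma\|$ for the total
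variation norm of a signed measure, and $\TV(P,P')=\frac12\|P-P'\|$. All functions are
measurable.

\begin{definition}
A \emph{problem} consists of $K$ equally likely classes, with laws $P_1,\dots,P_K$ for the
views $x=(x_1,\dots,x_N)$. The \emph{excess error} of a classifier is its probability of error
minus that of the MAP (maximum a posteriori) classifier. The \emph{product rule} with
confidences $p_{l,k}$ selects a class $k$ maximizing $\prod_l p_{l,k}(x_l)$.

The problem is \emph{$\varepsilon$-independent} if each $P_k$ is within $\varepsilon$, in
$\TV$, of a product law over the views. It is \emph{$\varepsilon$-Gaussian} if the factors of
these product laws can be taken to be nondegenerate normal laws.
\end{definition}

\begin{definition}
A bounded function of $x$ is \emph{$s$-local} if it can be evaluated by reading at most $s$
views, each chosen in light of the values already read. For a set $J$ of views, $P_J$ is the
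marginal of $P$ on $J$. For product laws $G=\bigotimes_lG_l$, $G'=\bigotimes_lG'_l$ and
$m\ge1$, we put
\[
T_m(G,G')=\max_{|J|\le m}\TV(G_J,G'_J).
\]
\end{definition}

An $s$-local function is a finite sum of bounded functions of at most $s$ fixed views, one for
each possible order of reading. Since $\TV$ is subadditive over independent factors,
\begin{equation}\label{e:sub}
T_m\le\big\lceil m/\lfloor m'\rfloor\big\rceil\,T_{m'}\qquad(m,m'\ge1).
\end{equation}

We first show that a certain bounded function of $M$ views can be estimated, with small bias,
from about $\sqrt M$ of them. The M\"obius substitution below was suggested by the complex
phases used in \cite{KO}. The truncation \eqref{e:trunc} is a classical device for bounded
analytic functions.

\begin{fact}\label{f:sample}
For each $\kappa\in(0,1)$ there is $C_\kappa\ge1$ with the following property. Let $R\ge1$ and
$s\ge C_\kappa(R+M/R)$. There is a random variable $\omega$, determining a set $S_\omega$ of
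at most $s$ among $M$ views, such that for any real functions $y_l=y_l(x_l)$ one can find
complex functions $\varphi_\omega$ of the views in $S_\omega$ satisfying, at every $x$,
\[
|\varphi_\omega|\le e^{C_\kappa R},\qquad
\big|\E_\omega\varphi_\omega-e^{-W}\big|\le\kappa^2,\qquad\text{where}\quad
W=\sum_{l=1}^M\frac{iy_l}{1+iy_l}.
\]
\end{fact}

\begin{proof}
Fix $x$. For $|w|<1$ put
\[
\rho(w)=\frac{1-w}{1+w},\qquad
g_l(w)=\frac{iRy_l}{1+iRy_l\,\rho(w)},\qquad
\Psi(w)=\exp\Big(-\frac1R\sum_lg_l(w)\Big).
\]
Either $g_l=0$, or $g_l=1/\zeta$ with $\Re\zeta=\Re\rho(w)>0$. Hence $\Re g_l\ge0$, and $\Psi$
is analytic and bounded by $1$ in the unit disc. For $|w|\le1/3$ we have $\Re\zeta\ge1/2$, so
$|1-g_l|=|\zeta-1|/|\zeta|\le1$. At $r=(R-1)/(R+1)$ we have $\rho(r)=1/R$, so
$\Psi(r)=e^{-W}$.

Let $\omega=(l_1,\dots,l_\nu)$ be a list of independent uniform views whose length $\nu$ is
Poisson with mean $M/R$. Put $\Phi(w)=\prod_{a\le\nu}(1-g_{l_a}(w))$. For $|w|\le1/3$ we have
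$|\Phi(w)|\le1$ and $\E\Phi(w)=\Psi(w)$. By Cauchy's formula, the Taylor coefficients satisfy
$|\Phi_j|\le3^j$ and $\E\Phi_j=\Psi_j$.

Take $D=\lceil R\log(2/\kappa)\rceil$. Comparing coefficients,
\begin{equation}\label{e:trunc}
\Psi(r)-\sum_{j<D}(r^j-r^{2D-j})\Psi_j=r^D\sum_{j\ge0}r^{|j-D|}\Psi_j .
\end{equation}
The last sum is the Poisson integral at $r$ of $e^{-iD\theta}\Psi(e^{i\theta})$, so its modulus
is at most $1$. Also $r^D\le e^{-2D/R}\le\kappa^2/4$.

If $\nu\le s$, let $S_\omega$ be the set of listed views and
$\varphi_\omega=\sum_{j<D}(r^j-r^{2D-j})\Phi_j$. Otherwise let $S_\omega=\emptyset$ and
$\varphi_\omega=0$. Then $|\varphi_\omega|\le3^D$. Discarding the long lists changes the
expectation by at most $3^D\Pr(\nu>s)\le3^De^{2M/R-s}$, which is below $\kappa^2/2$ if
$C_\kappa$ is large enough.
\end{proof}

Given distinct product laws $G,G'$, let $U_l=(G_l+G'_l)/2$ and write
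\[
G_l=(1+h_l)U_l,\qquad G'_l=(1-h_l)U_l,\qquad
\beta_l(t)=U_l\min\{h_l^2/t^2,\ |h_l|/t\}.
\]
Thus $|h_l|\le1$ and $U_lh_l=0$. The \emph{scale} of the pair is the unique $t>0$ with
$\sum_l\beta_l(t)=1$. Part (a) below is an estimate of the kind obtained in \cite{AKVZ}, and
we claim no novelty for it. It comes out of the proof of part (b).

\begin{fact}\label{f:test}
\textup{(a)} A pair of product laws with scale $t$ satisfies $\TV(G,G')\asymp\min\{1,t\}$.

\textup{(b)} There is an absolute $c_0>0$ with the following property. Let $1\le\ell\le s$ and
$M\le\max\{1,c_0s\ell\}$. There is a random variable $\omega$, determining a set $S_\omega$ of
at most $s$ among $M$ views, such that for any product laws $G,G'$ of these $M$ views one can
find real functions $f_\omega$ of the views in $S_\omega$ for which, with
$f=\E_\omega f_\omega$,
\[
|f_\omega|\le Ce^{\ell/8},\qquad |f|\le2,\qquad Gf-G'f\ge c\,\TV(G,G').
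\]
\end{fact}

\begin{proof}
Suppose first that $t\le1/2$. Let $z_l$ be $h_l/t$ clipped to $[-1,1]$, and put
\[
Z=\sum_lz_l,\qquad Q=\sum_lz_l^2,\qquad B=1+Z^2+Q^2 .
\]
Since $U_l(z_lh_l)=t\beta_l(t)$, we have $GZ-G'Z=2t$. We claim that
\begin{equation}\label{e:claim}
|Gu-G'u|\le Ct\qquad\text{whenever } |u|\le B .
\end{equation}

For $|\lambda|<1$, let $\E_\lambda$ denote expectation under
$G^\lambda=\bigotimes_l(1+\lambda h_l)U_l$. We have $U_lz_l^2\le\beta_l(t)$ and
$|U_lz_l|=|U_l(z_l-h_l/t)|\le\beta_l(t)$. It follows that $\sum_l\E_\lambda z_l^2\le2$ and
$\sum_l|\E_\lambda z_l|\le1+t$. The $z_l$ are independent and bounded by $1$, so $Z$ and $Q$
have bounded fourth moments, and $\E_\lambda B^2\le C$. Now
\[
\frac{d}{d\lambda}\E_\lambda u=\E_\lambda\Big[u\sum_l(a_l+b_l)\Big],\qquad
a_l=\frac{h_l\mathbf 1_{|h_l|\le t}}{1+\lambda h_l},\qquad
b_l=\frac{h_l\mathbf 1_{|h_l|>t}}{1+\lambda h_l}.
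\]
As $\E_\lambda(a_l+b_l)=0$, we may center $a_l$ and $b_l$ separately. The definition of $t$
gives $\sum_l\E_\lambda a_l^2\le2t^2$ and $\sum_l\E_\lambda|b_l|\le t$. By Cauchy--Schwarz, the
centered $a_l$ contribute at most $Ct$. Let $B_l$ be defined as $B$ with view $l$ omitted. It
is independent of $b_l$, and $B/5\le B_l\le5B$. Hence the centered $b_l$ contribute at most
$\sum_l10\,\E_\lambda B_l\,\E_\lambda|b_l|\le Ct$. Integrating in $\lambda$ proves
\eqref{e:claim}. In particular, $\TV(G,G')\le Ct$.

Apply Fact~\ref{f:sample} with $y_l=\kappa z_l$, assuming for now that
$s\ge C_\kappa(R+M/R)$, and let $f_\omega=-\Im\varphi_\omega$. We have $\Re W\ge0$, so
$|f|\le2$ and $|e^{-W}-1+W|\le|W|^2/2$. Also $|W-i\kappa Z|\le\kappa^2Q$. Together these give
$|f-\kappa Z|\le C\kappa^2B$. By \eqref{e:claim},
\[
Gf-G'f\ge2\kappa t-C\kappa^2t\ge\kappa t,
\]
once $\kappa$ is fixed as a small absolute constant.

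If $t>1/2$, put $\lambda=1/(2t)$. The pair $G^\lambda,G^{-\lambda}$ has scale $1/2$. It is
obtained from $G,G'$ by replacing each view $l$, independently with probability $1-\lambda$,
by a draw from $U_l$. Take the functions $f_\omega$ for that pair and average them over this
replacement. They depend on the same views and obey the same bounds, and now
$Gf-G'f\ge\kappa/2$.

In both cases $4\,\TV(G,G')\ge Gf-G'f\ge c\min\{1,t\}$ and $\TV(G,G')\le C\min\{1,t\}$. Since
$s$ may be taken as large as we wish, (a) follows.

For (b), the case $G=G'$ is trivial. If $M=1$, read the only view and use the sign of $h_1$.
If $M\ge2$, take $R=\max\{1,\ell/(8C_\kappa)\}$, so that $e^{C_\kappa R}\le Ce^{\ell/8}$. We
have $c_0s^2\ge2$ and $M/R\le8C_\kappa c_0s$. Hence $s\ge C_\kappa(R+M/R)$ if $c_0$ is small.
\end{proof}

We turn to the opposite direction. In the next definition and the two facts after it, $s\ge1$
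is an integer, $L\in[1,\infty]$, $e^{-\infty}=0$, and
\[
m=s\min\{s,L\}.
\]

\begin{definition}
A signed measure is \emph{$\delta$-maskable} if it can be written as $\sigma+\sigma'$, where
$\|\sigma\|\le\delta$ and $|\sigma'f|\le\delta e^{-L}$ for every $s$-local $f$ with $|f|\le1$.
\end{definition}

The sum or difference of a $\delta$-maskable and a $\delta'$-maskable measure is
$(\delta+\delta')$-maskable. The two estimates below play the roles that the inequalities of
Bernstein and Markov play for polynomials, and the duality step is in the spirit of
\cite{BIVW,BW}.

\begin{fact}\label{f:mask}
Let $H,H'$ be product laws, and identify $H_l,H'_l$ with their densities with respect to a
common measure $\mu_l$.
\begin{enumerate}
\item[\textup{(a)}] If $\|\sqrt{H_l}-\sqrt{H'_l}\|_2\le\delta$ for all $l$, then $H-H'$ is
$C\delta\sqrt m$-maskable.
\item[\textup{(b)}] If $\TV(H_l,H'_l)\le\delta$ for all $l$, then $H-H'$ is
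$C\delta m$-maskable.
\end{enumerate}
\end{fact}

\begin{proof}
We may assume $0<\delta<1$. For each view consider a circle on the unit sphere of the real
Hilbert space $L^2(\mu_l;\mathbb R^2)$,
\[
\psi_l(\theta)=o_l+a_l\cos\theta+b_l\sin\theta,\qquad a_l\perp b_l,\quad\|a_l\|=\|b_l\|\le1 .
\]
Let $H^\theta$ be the product law whose factors have densities
$\psi_l(\theta)\cdot\psi_l(\theta)$, where the dot is the pointwise bilinear product.

At a complex argument $\theta+i\eta$ we have $\psi_l=u+iv$, with $u,v$ real and
$\|v\|\le|\sinh\eta|$. By analytic continuation the density still has integral $1$, so
$\|u\|^2-\|v\|^2=1$. Its modulus therefore has integral at most
\[
\|u\|^2+\|v\|^2\le\cosh2\eta\le e^{2\eta^2}.
\]

Let $\mathcal V$ be the span of the real $s$-local functions. For $f\in\mathcal V$, let
$\wt(f)$ be the infimum of $\sum_j\sup|f_j|$ over finite decompositions $f=\sum_jf_j$ into
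$s$-local functions, and put $F_f(\theta)=H^\theta f$. Views that are not read integrate to
$1$. Thus $F_f$ is a trigonometric polynomial of degree at most $2s$, and induction on the
number of views read gives
\begin{equation}\label{e:growth}
|F_f(\theta+i\eta)|\le\wt(f)\,e^{2s\eta^2}.
\end{equation}

Define the seminorm $p(f)=\max\{\sup_{\mathbb R}|F_f|,\ e^{-L}\wt(f)\}$. We claim that
$|F_f|\le e^3p(f)$ on the strip $|\eta|\le m^{-1/2}$. If $L\ge s$, this follows from the bound
$|F_f(\theta+i\eta)|\le e^{2s|\eta|}\sup_{\mathbb R}|F_f|$ for trigonometric polynomials. If
$L<s$, put $\eta_0=\sqrt{L/s}\ge m^{-1/2}$. By \eqref{e:growth}, $|F_f|\le e^{3L}p(f)$ on the
lines $|\eta|=\eta_0$. The three-lines theorem then gives
$|F_f|\le e^{3L|\eta|/\eta_0}p(f)=e^{3\sqrt m|\eta|}p(f)$ between them, which proves the claim.
By Cauchy's estimates, on the real line
\begin{equation}\label{e:deriv}
|F_f'|\le C\sqrt m\,p(f),\qquad |F_f''|\le Cm\,p(f).
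\end{equation}

Next, suppose that $|F_f(\theta_1)-F_f(0)|\le\gamma\,p(f)$ for all $f\in\mathcal V$. We show
that $H^{\theta_1}-H^0$ is $\gamma$-maskable. By Hahn--Banach, the functional
$(F_f,f)\mapsto F_f(\theta_1)-F_f(0)$ extends to all pairs $(F,f)$, with $F$ continuous on the
circle and $f\in\mathcal V$, and remains bounded by $\gamma\max\{\sup|F|,e^{-L}\wt(f)\}$. By
the Riesz representation theorem, the extension has the form $\int F\,d\tau+\Lambda(f)$, with
$\|\tau\|\le\gamma$ and $|\Lambda(f)|\le\gamma e^{-L}\wt(f)$. The measure
$\sigma=\int H^\theta\,d\tau(\theta)$ gives the required decomposition.

It remains to choose the circles. For (a), define $\theta_1\in(0,\pi)$ by
$2\sin(\theta_1/2)=\delta$. Let $\delta_l\le\delta$ be the distance between $(\sqrt{H_l},0)$
and $(\sqrt{H'_l},0)$. If $\delta_l=0$, take $\psi_l$ constant. Otherwise these two points and
$(0,\sqrt{H_l})$ span a three-dimensional space. Its unit sphere contains circles through the
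two points with every radius in $[\delta_l/2,1]$. On a circle of radius $\delta_l/\delta$ they
are at angle $\theta_1$. Hence we can arrange $H^0=H$ and $H^{\theta_1}=H'$, and
\eqref{e:deriv} gives $\gamma=C\delta\sqrt m$.

For (b), write $H_l=(1-\delta)A_l+\delta V_l$ and $H'_l=(1-\delta)A_l+\delta V'_l$ with
probability densities $A_l,V_l,V'_l$. Take
$\psi_l(\theta)=(\sqrt{A_l}\cos\theta,\sqrt{V_l}\sin\theta)$ and
$\theta_1=\arcsin\sqrt\delta$. Each $F_f$ is even, so \eqref{e:deriv} gives
$\gamma=Cm\theta_1^2\le Cm\delta$. Thus $H-\bigotimes_lA_l$ is $C\delta m$-maskable. The same
holds for $H'$, and we subtract.
\end{proof}

\begin{fact}[Main result]\label{f:main}
Let $G,G'$ be any product laws, and let $0<\varepsilon\le1$.
\begin{enumerate}
\item[\textup{(a)}] Suppose that some laws $P,P'$ satisfy
\begin{equation}\label{e:confuse}
\TV(P,G)\le\varepsilon,\qquad \TV(P',G')\le\varepsilon,\qquad
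\max_{|S|\le s}\TV(P_S,P'_S)\le\varepsilon e^{-L}.
\end{equation}
Then $T_m(G,G')\le C\varepsilon$.
\item[\textup{(b)}] If $T_m(G,G')\le c\varepsilon$, then there are laws $P,P'$ satisfying
\eqref{e:confuse}. They can be chosen so that $|Pf-P'f|\le2\varepsilon e^{-L}$ for every
$s$-local $f$ with $|f|\le1$.
\end{enumerate}
\end{fact}

\begin{proof}
(a) Let $\ell=\min\{s,L\}$, and let $J$ have at most $\max\{1,c_0m\}$ views. The function $f$
given by Fact~\ref{f:test}(b) for $G_J,G'_J$ satisfies
\[
c\,\TV(G_J,G'_J)\le Gf-G'f\le8\varepsilon+\E_\omega|Pf_\omega-P'f_\omega|
\le8\varepsilon+Ce^{\ell/8}\varepsilon e^{-L}\le C\varepsilon .
\]
Now use \eqref{e:sub}.

(b) Put $T=T_m(G,G')$, which we may assume positive. By Fact~\ref{f:test}(a), if $c$ is small
there is a number $t=CT\le1/2$ that bounds the scale of every pair $G_J\ne G'_J$ with
$|J|\le m$. In other words, $\sum_{l\in J}\beta_l(t)\le1$ whenever $|J|\le m$.

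Take the $\min\{N,\lfloor m\rfloor\}$ views with the largest $\beta_l(t)$, and replace their
factors in $G$ by those of $G'$. This changes $G$ by a measure of norm at most $2T$. After the
replacement, every view satisfies
\[
\beta_l(t)\le1/\lfloor m\rfloor\le2/m .
\]
For the new pair, put $\bar h_l=h_l\mathbf 1_{|h_l|\le t}$ and
$H_l=(1+\bar h_l-U_l\bar h_l)U_l$. This is a probability law because $t\le1/2$. We have
\[
\TV(G_l,H_l)\le U_l|h_l-\bar h_l|\le\frac{2t}{m},\qquad
\big\|\sqrt{H_l}-\sqrt{U_l}\big\|_2^2\le U_l\bar h_l^2\le\frac{2t^2}{m}.
\]
By Fact~\ref{f:mask}, both $G-\bigotimes_lH_l$ and $\bigotimes_lH_l-\bigotimes_lU_l$ are
$Ct$-maskable. The same argument applies to $G'$, with $-h_l$ in place of $h_l$. Adding the
five pieces, the original $G-G'$ is $\delta$-maskable with $\delta=CT$. For small $c$ we have
$\delta\le\varepsilon$.

Write $G-G'=\sigma+\sigma'$ accordingly. The total mass $\sigma1=-\sigma'1$ has modulus at
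most $\delta e^{-L}$. Replace $\sigma$ by $\sigma-(\sigma1)G$. Its positive and negative parts
$\sigma_\pm$ now have a common mass $a\le\delta$, and $|(G-G'-\sigma)f|\le2\delta e^{-L}$ for
all $s$-local $f$ with $|f|\le1$. The laws
\[
P=\frac{G+\sigma_-}{1+a},\qquad P'=\frac{G'+\sigma_+}{1+a}
\]
have all the required properties.
\end{proof}

\begin{fact}\label{f:poly}
Say that $f$ has \emph{degree} at most $s$ if it is a finite sum of bounded functions of at
most $s$ views each. For all product laws $G,G'$ and all $s\ge1$,
\[
\sup\{Gf-G'f:\ |f|\le1,\ \deg f\le s\}\ \asymp\ \max_{|J|\le s^2}\TV(G_J,G'_J).
\]
\end{fact}

\begin{proof}
The lower bound follows from Fact~\ref{f:test}(b) with $\ell=s$, and \eqref{e:sub}. Let $c$ be
the constant of Fact~\ref{f:main}(b). The upper bound is trivial unless $0<T_{s^2}\le c$. In
that case apply Fact~\ref{f:main}(b) with $L=\infty$ and $\varepsilon=T_{s^2}/c$. Then
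$Pf=P'f$, and so $Gf-G'f\le4\varepsilon$.
\end{proof}

\begin{definition}\label{d:learner}
An \emph{$(s,n)$-learner} receives $n$ independent examples of each class and reads at most $s$
views of each example. It may be adaptive and randomized, and it may output any classifier on
the concatenated views. For $n=\infty$, it receives instead all the exact marginals $(P_k)_S$
with $|S|\le s$.

Let $\mathcal E_{\rm ind}$ be the minimax expected excess error of such learners over
$\varepsilon$-independent problems whose views take $q\ge2$ values. Let $\mathcal E_{\rm gau}$
be the same quantity over $\varepsilon$-Gaussian problems with views in $\mathbb R^q$, $q\ge1$,
where each normal factor has a mean of norm at most $1$ and covariance eigenvalues in
$[1/2,2]$. In both cases the number of classes is arbitrary.
\end{definition}

\begin{fact}\label{f:minimax}
Let $1\le s<N$, $0<\varepsilon\le1$, $(2Nq/\varepsilon)^C\le n\le\infty$, and
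$m=s\min\{s,\log4n\}$. Then
\[
\mathcal E_{\rm ind}\asymp\min\Big\{1,\ \varepsilon\Big(1+\frac Nm\Big)\Big\},\qquad
\mathcal E_{\rm gau}\asymp\min\Big\{1,\ \varepsilon\sqrt{1+\frac Nm}\Big\}.
\]
The upper bounds are attained by a product rule, and they also hold for $s=N$. For $n=\infty$
they hold on arbitrary spaces and for arbitrary nondegenerate normal factors, respectively.
The lower bounds hold with two classes and for every $n\ge1$.
\end{fact}

\begin{proof}
\emph{Upper bounds.} Split the views into at most $C(1+N/m)$ groups of size at most
$\max\{1,c_0m\}$. Fix a class, with law $P$ within $\varepsilon$ of a product law $G$ of the
model. We construct a product law $\hat G$ of the model such that, with probability at least
$1-\varepsilon$,
\begin{equation}\label{e:groups}
\TV(\hat G_J,G_J)\le C\varepsilon\qquad\text{for every group } J .
\end{equation}
For $n=\infty$, take any $\hat G$ of the model that is within $\varepsilon$ of some law with
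the given marginals, and apply Fact~\ref{f:main}(a).

For finite $n$ we use a minimum distance estimate, in the manner of \cite{Yatracos}. Rounding
the parameters gives an $(\varepsilon/N)$-net, in $\TV$, of the possible factors of one view.
It has at most $e^A$ elements, with $A$ bounded by a fixed polynomial in $Nq/\varepsilon$. The
\emph{candidates} for a group $J$ are the products of net elements. For each ordered pair of
candidates, take the test $f$ of Fact~\ref{f:test}(b) with $\ell=\min\{s,\log4n\}$.

Assign $\lfloor n/N\rfloor$ examples to the group. For each of them draw a fresh $\omega$ and
read the views in $S_\omega$. The law of $\omega$ does not depend on the pair of candidates, so
the same readings serve for all tests. The average $\hat f$ of the values $f_\omega$ has mean
$Pf$, and its terms are bounded by $Cn^{1/8}$. By Hoeffding's inequality,
$|\hat f-Pf|\le\varepsilon$ for all groups and all tests, except with probability
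\[
2Ne^{2NA}\exp\big(-c\,\varepsilon^2n^{3/4}/N\big)\le\varepsilon .
\]
Let $\hat G_J$ be a candidate minimizing $\max_f|\hat G_Jf-\hat f|$. Some candidate $G^*$ is
within $\varepsilon$ of $G_J$, and for it this maximum is at most $9\varepsilon$. The test of
the pair $(\hat G_J,G^*)$ then gives $c\,\TV(\hat G_J,G^*)\le18\varepsilon$. This proves
\eqref{e:groups}.

By subadditivity, \eqref{e:groups} implies $\TV(\hat G,G)\le C\varepsilon(1+N/m)$. For two
nondegenerate normal laws in any dimension, it is known \cite{DMR,AAL} that
$\TV\asymp\min\{1,\Delta\}$, where
\[
\Delta^2=\|\Sigma^{-1/2}(\mu'-\mu)\|^2+\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F^2 .
\]
We may assume that $\varepsilon$ is below an absolute constant, so that
$\Delta\le C\varepsilon$ on each group. Since $\Delta^2$ is additive over the groups, the
Gaussian case gives $\TV(\hat G,G)\le C\varepsilon\sqrt{1+N/m}$.

Do this for every class, and use the densities of the factors of $\hat G_k$ as confidences.
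The product rule is then the MAP classifier for the laws $\hat G_k$. Replacing these laws by
the $P_k$ changes the error of any classifier by at most $\frac1K\sum_k\TV(P_k,\hat G_k)$. The
excess error is at most twice this amount, and the upper bounds follow.

\emph{Lower bounds.} Let $\mathcal E$ be either minimax error, and put $L=\log4n$. Suppose that
$P,P'$ are within $\varepsilon$ of product laws of the model, and that $|Pf-P'f|\le2e^{-L}$
for all $s$-local $f$ with $|f|\le1$. We claim that
\begin{equation}\label{e:two}
\mathcal E\ge\TV(P,P')/4 .
\end{equation}
Put $d=\TV(P,P')$, and consider the two-class problems $(P,P')$ and $(P',P)$. For a classifier
that selects the first class on a set $\Omega$, let $a=P(\Omega)-P'(\Omega)\in[-d,d]$. Its
excess errors in the two problems are $(d-a)/2$ and $(d+a)/2$.

With the coins of the learner and all other examples fixed, $a$ is an $s$-local function of
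any one example. Changing the law of that example moves $\E a$ by at most $d/(2n)$. There are
$2n$ examples, so the values of $\E a$ in the two problems differ by at most $d$. For
$n=\infty$ they are equal, since the marginals coincide. The two expected excess errors
therefore add up to at least $d/2$, which proves \eqref{e:two}.

We use \eqref{e:two} twice. First take a product law $G$ of the model under which each view
determines a fair sign, and let $\chi$ be the product of these signs. Since $s<N$, the laws
$(1\pm\varepsilon\chi)G$ agree on all $s$-local functions. Hence
$\mathcal E\ge\varepsilon/4$.

Next take any $G,G'$ of the model with $T_m(G,G')\le c\varepsilon$. Fact~\ref{f:main}(b) and
\eqref{e:two} give $4\mathcal E\ge\TV(G,G')-2\varepsilon$. Together with
$\mathcal E\ge\varepsilon/4$, this yields
\[
\mathcal E\ge\TV(G,G')/12 .
\]
In the discrete case, let each view be $0$ under $G$ and Bernoulli with mean $c\varepsilon/m$
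under $G'$. Then $T_m\le c\varepsilon$, and
$\TV(G,G')=1-(1-c\varepsilon/m)^N\asymp\min\{1,\varepsilon N/m\}$. In the Gaussian case, let
$G$ be standard normal, and obtain $G'$ by shifting each view by a vector of length
$c\varepsilon/\sqrt m$. Then $T_m\le c\varepsilon$ and
$\TV(G,G')\asymp\min\{1,\varepsilon\sqrt{N/m}\}$. Combined with
$\mathcal E\ge\varepsilon/4$, these are the stated bounds.
\end{proof}

%----------------------------------------------------------------------
\section{Discussion}
%----------------------------------------------------------------------

For a bounded number of views, Fact~\ref{f:minimax} confirms the recommendation of
\cite{Cicconet}: views trained separately can reach excess error $O(\varepsilon)$. With many
views, separate training loses a factor $\sqrt N$ for Gaussian classes and a factor $N$ in
general, whatever rule combines the outputs. The same orders apply to every classifier
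computed from statistics of pairs, such as the tree-augmented and one-dependence classifiers
of \cite{FGG,Webb}. The loss arises in training, since a product rule attains the optimal rate
for every $s$.

The result also measures how much of the \emph{curse of dimensionality} can be avoided.
Concatenation reaches error $O(\varepsilon)$ with polynomially many examples. For small
$\varepsilon$, a learner reading $s$ views at a time matches this exactly when $m$ is at least
of order $N$. If $s$ is of smaller order than $\sqrt N$, no amount of data is enough. Above
$\sqrt N$, the number of examples needed is $e^{\Theta(N/s)}$, apart from the polynomial
threshold.

Fact~\ref{f:poly} has a consequence outside classification. On finite alphabets, the acceptance
probability of a quantum algorithm making $s$ queries has degree at most $2s$ \cite{BBCMW}. Its
advantage in distinguishing any two product distributions is therefore at most a constant times
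the advantage obtained by reading $s^2$ suitably chosen fixed coordinates.

Finally, our learner searches over all candidates within each group, and this takes time
exponential in the size of the group. We do not know whether the same rates can be attained in
time polynomial in $N$ and $n$.

\end{document}
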